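# Optimal coarse-graining of the likelihood of aggregated spatio-temporal Hawkes processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a spatio-temporal Hawkes process observed through bin counts is an integral over the unobserved times and locations of all events. The coarse-grained Hawkes process of Uda and Koyama avoids this integral by averaging the excitation against within-bin densities fixed in advance. We ask how close coarse-graining can come to the exact likelihood when these densities are adapted to the counts, and whether any efficient method can come closer. We show that the densities can be chosen by maximizing a concave functional. We then bound the difference between its maximum and the exact log-likelihood for every bounded kernel, every bin size and every data set. The bound is governed by $\sigma^2$, the sum of the squared influences of the hidden position of one event on the log-intensity of another. When no two events share a temporal bin, the method approximates the log-likelihood in polynomial time with error $\sigma^2/16$, up to an arbitrarily small tolerance. We prove that any smaller constant is NP-hard to attain. Excitation within a temporal bin adds a second-order term with a logarithmic factor, and such excitation alone already makes approximation NP-hard.

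## 1 Introduction

Hawkes processes [1] describe events that trigger further events nearby, as earthquakes trigger aftershocks [2]. Their likelihood is explicit when all times and locations are recorded. When only counts over temporal intervals and spatial regions are available, it becomes an integral whose dimension grows with the number of events.

One group of methods treats this integral by simulation. It includes Monte Carlo EM [5], sequential Monte Carlo [6] and Bayesian data augmentation [7]. A second group replaces the likelihood by a simpler criterion, based on an integer-valued autoregression [8], the spectrum [9] or the mean intensity [10]. To our knowledge, neither group provides a polynomial-time approximation of the log-likelihood with an error guarantee of the kind studied here. Nor has it been determined what accuracy is achievable.

The coarse-grained Hawkes process of Koyama [4], extended to space by Uda and Koyama [3], belongs to the second group. It spreads each event over its bin according to a prescribed density. Uda and Koyama bound the resulting errors in the stationary mean and autocovariance for small bins. They also observe that the choice of density matters, since one particular choice makes the mean exact [3, Theorem 2]. This suggests a question. If the densities may depend on the observed counts, how much of the exact likelihood does coarse-graining recover, and can any tractable method recover more?

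We give two answers. First, the densities can be selected by a concave maximization whose value differs from the exact log-likelihood only at second order in the influences between events (Theorems 1 and 2). The bound requires no stationarity, smoothness or small-bin assumption. Second, when the temporal bins separate the events, the resulting guarantee is the best possible in polynomial time, including its constant, unless P = NP (Theorem 3). The unknown order of events within a temporal bin is a separate source of hardness (Theorem 4).

Several ingredients have precedents. Cho et al. [11] use product approximations for latent attributes of Hawkes events. Our functional has the form of a large-deviation rate function for Hawkes processes [12]. Jaakkola and Jordan [13] obtain convex upper bounds on the likelihood of two-layer networks. Sheldon et al. [14] give a convex approximation and a hardness result for aggregated graphical models. Error bounds for product approximations of general Gibbs measures typically contain a power of the dimension [15] or need an assumption such as log-concavity [16]. The linearity of the Hawkes intensity lets us avoid both. For intra-bin excitation, we combine the random-order chain rule of Radhakrishnan [17] with an unbiased estimate of the intensity.

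Section 2 recalls the exact likelihood. Section 3 defines the approximation, bounds its error and gives an algorithm. Section 4 states the hardness results, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Aggregated spatio-temporal Hawkes processes

Let $A\subset\mathbb R^q$ be bounded, let $T=n\Delta t$, and write $z=(t,x)\in(0,T]\times A$. We consider the process started from an empty history with conditional intensity
$$
\lambda(z)=\mu(x)+\sum_j g(z,z_j),\qquad g(z,z')=\phi(t-t')f(x,x')\mathbf 1_{t>t'} .
$$
The kernels $\phi$ and $f$ are nonnegative and bounded, with $\int_A f(x,y)\,dx=1$. The background intensity $\mu$ is bounded above and away from zero. The expected number of children of an event at $z$ inside the observation window is
$$
G(z)=\int_0^{T-t}\phi(u)\,du .
$$

Let $S_1,\dots,S_d$ partition $A$ into sets of positive volume. We observe the counts $X_{l,k}$ in the cells $((k-1)\Delta t,k\Delta t]\times S_l$. Label the $N$ observed events arbitrarily. Event $i$ lies in a known cell $B_i$, with temporal index $k_i$. Put $I_k=\{i:k_i=k\}$ and $N_k=|I_k|$.

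For a configuration $\mathbf z\in\prod_iB_i$ and $z\in B_i$, let
$$
\lambda_i(z;\mathbf z)=\mu(x)+\sum_{j\ne i}g(z,z_j).
$$
Integrating the point-process likelihood [18, Chapter 7] gives the exact log-likelihood of the counts:
$$
\ell^{(\mathrm{hw})}=c_0+\log Z,\qquad Z=\int_{\prod_iB_i}W(\mathbf z)\,d\mathbf z,\qquad W(\mathbf z)=\prod_{i=1}^N\lambda_i(z_i;\mathbf z)e^{-G(z_i)}, \tag{1}
$$
where $c_0=-T\int_A\mu-\sum_{l,k}\log X_{l,k}!$. The conditional density of the configuration given the counts is $\pi=W/Z$. We denote its marginals by $\pi_i$.

## 3 Coarse-graining with adapted densities

### 3.1 Definition

Let $p=(p_1,\dots,p_N)$, where $p_i$ is a probability density on $B_i$ that is bounded above and away from zero. Averaging the excitation against these densities gives
$$
\lambda_i^p(z)=\mu(x)+\sum_{j\ne i}\int_{B_j}g(z,y)p_j(y)\,dy .
$$

**Definition 1.** The *coarse-grained log-likelihood* is
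$$
\ell^{(\mathrm{cg})}=c_0+\sup_p\Phi(p),\qquad \Phi(p)=\sum_{i=1}^N\int_{B_i}p_i(z)\log\frac{\lambda_i^p(z)e^{-G(z)}}{p_i(z)}\,dz .
$$

To see the relation with [3], take $p_i$ uniform in time and equal to the prescribed density in space. Let
$$
\lambda_{l,k}=\mu_l\Delta t+\sum_{m\le k}\sum_r\phi_{k-m}f_{lr}X_{r,m}
$$
be the coarse-grained intensity, in the notation of that paper. For an event $i$ in cell $(l,k)$, the integral $\Lambda_i=\int_{B_i}\lambda_i^p$ equals $\lambda_{l,k}-\phi_0f_{ll}$. Hence
$$
c_0+\Phi(p)=\sum_{l,k}\Big\{X_{l,k}\log(\lambda_{l,k}-\phi_0f_{ll})-\lambda_{l,k}-\log X_{l,k}!\Big\}-\sum_i\mathrm{KL}\big(p_i\,\|\,\lambda_i^p/\Lambda_i\big).
$$
The first sum is a Poisson score for the coarse-grained intensities, with each event's excitation of itself removed. The second penalizes disagreement between the assumed densities and the shape of the intensity that they produce.

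The effect of aggregation is measured by the following quantities.

**Definition 2.** For $i\ne j$, the *influence* $\varepsilon_{ij}$ is the supremum of
$$
|\log\lambda_i(z;\mathbf z)-\log\lambda_i(z;\mathbf z')|
$$
over $z\in B_i$ and over configurations $\mathbf z,\mathbf z'$ that differ only in coordinate $j$. We set $\varepsilon_{ii}=0$ and
$$
\sigma^2=\sum_{i,j}\varepsilon_{ij}^2,\qquad \omega=\sum_{k:\,N_k\ge2}(1+\log N_k)\sum_{i,j\in I_k}(\cosh\varepsilon_{ij}-1).
$$

The influences are explicit. Let $\overline g_j(z)$ and $\underline g_j(z)$ be the supremum and infimum of $g(z,\cdot)$ on $B_j$. For $i\neq j$,
$$
E_{ij}:=e^{\varepsilon_{ij}}-1=\sup_{z\in B_i}\frac{\overline g_j(z)-\underline g_j(z)}{\mu(x)+\sum_{r\ne i}\underline g_r(z)} . \tag{2}
$$
We put $E_{ii}=0$ and write $\|E\|$ for the spectral norm of this matrix.

**Lemma 1.** *The functional $\Phi$ is concave. More precisely, let $v_i$ be bounded with $\int v_i=0$, and put $\chi^2=\sum_i\int v_i^2/p_i$. The second derivative $\Phi''$ at $p$ in the direction $v$ satisfies*
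$$
\big(1-\tfrac12\|E\|\big)_+^2\,\chi^2\le-\Phi''\le\big(1+\tfrac12\|E\|\big)^2\chi^2 . \tag{3}
$$

*Proof.* The function $\lambda_i^p$ is affine in $p$. Its derivative is $\dot\lambda_i(z)=\sum_{j\ne i}\int g(z,y)v_j(y)\,dy$. Differentiating $\Phi$ twice gives
$$
-\Phi''=\sum_i\int p_i\Big(\frac{v_i}{p_i}-\frac{\dot\lambda_i}{\lambda_i^p}\Big)^2\ge0 .
$$
Since $\int v_j=0$, Eq. (2) gives $|\dot\lambda_i|/\lambda_i^p\le\frac12\sum_jE_{ij}\|v_j\|_1$. Also $\|v_j\|_1^2\le\int v_j^2/p_j$. Therefore
$$
\sum_i\int p_i\big(\dot\lambda_i/\lambda_i^p\big)^2\le\tfrac14\|E\|^2\chi^2,
$$
and (3) follows from the triangle inequality. ∎

By concavity and symmetry, it suffices to use one density per occupied cell.

### 3.2 Accuracy of the approximation

**Theorem 1.** *For every model of Section 2, every choice of bins and all counts,*
$$
-\frac{\sigma^2}{8}\le\ell^{(\mathrm{hw})}-\ell^{(\mathrm{cg})}\le\omega . \tag{4}
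$$

*Proof.* We use the bounded-differences inequality [19] in the following form. If $F$ is a function of independent variables, and changing the $j$-th variable changes $F$ by at most $c_j$, then
$$
\log\mathbb Ee^F-\mathbb EF\le\tfrac18\sum_jc_j^2 .
$$

Let the $z_j$ be independent with densities $p_j$. For fixed $z\in B_i$, take $F=\log\lambda_i(z;\mathbf z)$. Then $\mathbb Ee^F=\lambda_i^p(z)$, so
$$
\mathbb E\log\lambda_i(z;\mathbf z)\ge\log\lambda_i^p(z)-\tfrac18\sum_j\varepsilon_{ij}^2 . \tag{5}
$$
The random function $\lambda_i(\cdot\,;\mathbf z)$ is independent of $z_i$. Jensen's inequality and (5) therefore give
$$
\log Z\ge\mathbb E\log\frac{W(\mathbf z)}{\prod_ip_i(z_i)}\ge\Phi(p)-\frac{\sigma^2}8 .
$$
Taking the supremum over $p$ proves the left inequality.

The right inequality follows from
$$
\log Z\le\Phi(\pi_1,\dots,\pi_N)+\omega, \tag{6}
$$
which is proved in Appendix A. ∎

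For small influences, both sides of (4) are quadratic. Densities fixed in advance do not achieve this order. Suppose that one event is followed by $m$ others, whose intensities are multiplied by $e^\varepsilon$ when the first event lies in a given half $H$ of its cell, and that there are no other influences. If $p_1(H)\le1/2$, then
$$
\log Z-\Phi(p)\ge m\log\frac{2}{1+e^{-\varepsilon}}-O(1).
$$
For small $\varepsilon$ the leading term is about $m\varepsilon/2$, whereas $\sigma^2=m\varepsilon^2$.

We next specialize the bound to fine bins and to large counts.

**Corollary 1.** *Suppose that $N_k\le1$ for all $k$. Suppose also that $\log\phi$ on $(0,T]$ and the functions $y\mapsto\log f(x,y)$ are $L_0$-Lipschitz. Then*
$$
0\le\ell^{(\mathrm{cg})}-\ell^{(\mathrm{hw})}\le\frac{NL_0^2}{8}\Big(\Delta t+\max_l\operatorname{diam}S_l\Big)^2 .
$$

*Proof.* Here $\omega=0$. Put $\delta=L_0(\Delta t+\max_l\operatorname{diam}S_l)$. As $\mathbf z$ varies, each term of $\lambda_i(z;\mathbf z)$ changes by a factor of at most $e^\delta$. Treating $\mathbf z$ as a single variable in the proof of (5) replaces $\sum_j\varepsilon_{ij}^2$ by $\delta^2$. ∎

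**Corollary 2.** *Let $\bar\phi_r$ be the supremum of $\phi(t)$ over $t>0$ with $|t-r\Delta t|<\Delta t$. If $N\ge1$ and $N_k\le\rho\inf\mu$ for all $k$, then*
$$
|\ell^{(\mathrm{hw})}-\ell^{(\mathrm{cg})}|\le\frac n2\,\rho^2\|f\|_\infty^2\Big(\sum_{r=0}^{n-1}\bar\phi_r^2\Big)\Big(1+\log\max_kN_k\Big).
$$

*Proof.* By (2), $E_{ij}\le\|f\|_\infty\bar\phi_{k_i-k_j}/\inf\mu$ when $k_j\le k_i$, and $E_{ij}=0$ otherwise. Now insert $\varepsilon_{ij}\le E_{ij}$ and $\cosh\varepsilon_{ij}-1\le E_{ij}^2/2$ into (4). ∎

Thus, when the background intensity and the counts grow in proportion, the total error grows at most logarithmically. This holds for coarse bins and uniformly over spatial partitions.

The adapted densities also approximate the true conditional densities. These determine the conditional expectation of the integrated intensity, from which the construction in [3] starts.

**Corollary 3.** *If $\|E\|<2$ and $\Phi(p)\ge\sup\Phi-\eta$, then*
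$$
\sum_i\|p_i-\pi_i\|_1^2\le\frac{4(\eta+\sigma^2/8+\omega)}{(1-\|E\|/2)^2}.
$$

*Proof.* By (4) and (6), $\Phi(\pi_1,\dots,\pi_N)\ge\sup\Phi-\sigma^2/8-\omega$. By (3), the value of $\Phi$ at the midpoint of $p$ and $(\pi_i)$ exceeds the average of the two endpoint values by at least
$$
\tfrac18(1-\|E\|/2)^2\sum_i\|p_i-\pi_i\|_1^2 .
$$
The midpoint value is at most $\sup\Phi$, which gives the claim. ∎

### 3.3 Computation

Lemma 1 leads to the following entropic ascent scheme.

**Algorithm 1.**

1. Place a quadrature grid in each occupied cell, and let $p_i$ give equal mass to the grid points of $B_i$. Choose $L\ge(1+\|E\|/2)^2$.
2. Compute $\lambda_i^p$ and $\displaystyle u_i(z)=\sum_{j\ne i}\int_{B_j}\frac{g(y,z)}{\lambda_j^p(y)}\,p_j(y)\,dy$.
3. Replace each $p_i$ by the normalization of $p_i^{1-1/L}\big(\lambda_i^pe^{u_i-G}\big)^{1/L}$.
4. Repeat steps 2 and 3, and return $c_0+\Phi(p)$.

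Events in the same cell keep the same density. The cost of an iteration therefore depends only on the occupied cells and their grids.

To discuss running times, fix $q$. An *instance* consists of a model, bins and counts. We require that $\Delta t$ be rational and that each $S_l$ be a finite union of boxes with rational vertices. The functions $\mu,\phi,f$ are given by tables or formulas that can be evaluated to any precision in polynomial time. The instance has *size* $K$ if the following are all at most $K$:

- the length of its description;
- $N$, $T$, $\operatorname{diam}A$ and $1/\inf\mu$;
- the suprema and Lipschitz constants of $\mu$, $f$ and $\phi|_{(0,T]}$.

**Theorem 2.** *Given an instance of size $K$ and $\eta>0$, one can compute, in time polynomial in $K$ and $1/\eta$, a number $\hat\ell$ with*
$$
-\sigma^2/8-\eta\le\ell^{(\mathrm{hw})}-\hat\ell\le\omega+\eta .
$$
*If $\omega=0$, and in particular if $N_k\le1$ for all $k$, one can compute $\ell^{(\mathrm{hw})}$ within $\sigma^2/16+\eta$ in such time.*

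The proof is given in Appendix B.

## 4 Optimality among polynomial-time methods

In this section $q=1$, $\mu$ is constant, and $\phi(t)=\alpha e^{-t}$ for an arbitrary fixed rational $\alpha\in(0,1)$. The kernel $f$ is Lipschitz and integrates to one in each argument. These models satisfy the assumptions of [3, Section 2].

### 4.1 Spatial aggregation

**Theorem 3.** *For every $c\in(0,1/16)$, it is NP-hard to compute $\ell^{(\mathrm{hw})}$ within $c\sigma^2+1$. This holds even if $N_k\le1$ for all $k$, each event has at most two possible parents, and all influences are below an arbitrary fixed positive number.*

Theorems 2 and 3 identify $1/16$ as the exact threshold for data with at most one event per temporal bin. Unless NP = RP, the lower bound also applies to randomized algorithms, including the simulation methods of Section 1. In particular, no polynomial-time method has an error of third order in the influences, uniformly over instances.

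### 4.2 Intra-bin excitation

One might expect the difficulty to disappear when space is fully resolved and $\Delta t$ is small. The next result shows that it persists.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every fixed rational $\Delta t\in(0,1/2]$, it is NP-hard to compute $\ell^{(\mathrm{hw})}$ within $cN$. This holds even if $n=1$ and $f$ is constant on every product $S_l\times S_r$.*

These instances are ordinary multivariate exponential Hawkes processes observed over one temporal bin. They satisfy $\sum_{i,j}(\cosh\varepsilon_{ij}-1)=O(N)$. The guarantee of Theorem 2 for intra-bin excitation is therefore optimal up to a constant and the logarithmic factor.

Both theorems are proved in Appendix C.

## 5 Discussion

Adapting the within-bin densities turns coarse-graining into an approximation of the exact likelihood. The optimization is concave even when the conditional law of the hidden events has many modes. Its error can be bounded from the model and the counts before any optimization is carried out. When the temporal bins separate the events, no efficient method has a better uniform guarantee proportional to $\sigma^2$, unless P = NP.

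The results have three limitations. First, optimality is meant in the worst case. The hard instances use specially designed kernels and counts that are improbable under the model. Better methods may exist for typical data or for particular kernels, for example when only a few events share each temporal bin. Second, the constant is sharp only when $\omega=0$, and we do not know whether the logarithm in $\omega$ is necessary. Third, we have not studied the sampling distribution or the numerical performance of the estimator that maximizes $\ell^{(\mathrm{cg})}$.

## Appendix A. Proof of Eq. (6)

The chain rule for entropy requires an ordering of the events, but their true order within a temporal bin is hidden. We order them at random and estimate each intensity from the events already revealed. The following lemma supplies the estimate.

**Lemma 2.** *Let $m\ge2$, and let $s_1,\dots,s_m$ be independent and uniform on $[0,1]$. There is a bounded positive function $w_m$ such that, for every $i$ and all numbers $g_j\ge0$, the variable*
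$$
Y=w_m(s_i)\sum_{j\ne i}g_j\mathbf 1_{s_j<s_i}
$$
*satisfies*
$$
\mathbb EY=\sum_{j\ne i}g_j,\qquad \operatorname{Var}Y\le(1+\log m)\sum_{j\ne i}g_j^2 .
$$

*Proof.* Put
$$
w_m(s)=\frac1{J\,(1+(m-1)s)},\qquad J=\int_0^1\frac{s\,ds}{1+(m-1)s}=\frac{m-1-\log m}{(m-1)^2}.
$$
Then $\int_0^1sw_m(s)\,ds=1$, which gives the mean. Conditioning on $s_i$ gives
$$
\operatorname{Var}Y=\Big(\int_0^1s^2w_m^2\,ds-1\Big)\Big(\sum g_j\Big)^2+\Big(\int_0^1s(1-s)w_m^2\,ds\Big)\sum g_j^2 .
$$
The first coefficient is nonnegative by Jensen's inequality, and $(\sum g_j)^2\le m\sum g_j^2$. Hence $\operatorname{Var}Y$ is at most $\sum g_j^2$ times
$$
\int_0^1s\,(1+(m-1)s)\,w_m^2\,ds-m=\frac1J-m=\frac{m\log m-m+1}{m-1-\log m}.
$$
This ratio is at most $1+\log m$, because that inequality rearranges to $m\ge1+\log m+\frac12(\log m)^2$. ∎

*Proof of Eq. (6).* Draw $\mathbf z$ from $\pi$. Independently, draw $\mathbf s=(s_1,\dots,s_N)$ with independent uniform coordinates. Order the events lexicographically by $(k_i,s_i)$.

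Let $\mathcal G_i$ be generated by $\mathbf s$ and the positions of the events that precede $i$ in this order. Let $r_i$ be the conditional density of $z_i$ given $\mathcal G_i$. For almost every $\mathbf s$, we have $\pi(\mathbf z)=\prod_ir_i(z_i)$. Since $Z=W/\pi$,
$$
\log Z=\sum_i\mathbb E\Big[\log\frac{\lambda_i(z_i;\mathbf z)}{r_i(z_i)}-G(z_i)\Big]. \tag{7}
$$
All the logarithms are bounded, because $W$ is bounded above and away from zero.

For $i\in I_k$ and $z\in B_i$, define
$$
b_i(z)=\mu(x)+\sum_{j:\,k_j<k}g(z,z_j),\qquad \tilde\lambda_i(z)=b_i(z)+w_{N_k}(s_i)\sum_{j\in I_k:\ s_j<s_i}g(z,z_j).
$$
The last term is omitted if $N_k=1$. The function $\tilde\lambda_i$ is $\mathcal G_i$-measurable. Events in later temporal bins do not excite $i$, so Lemma 2 gives
$$
\mathbb E[\tilde\lambda_i(z)\mid\mathbf z]=\lambda_i(z;\mathbf z)\qquad\text{for every }z\in B_i. \tag{8}
$$

We split the logarithm in (7) into $\log(\tilde\lambda_i/r_i)$ and $\log(\lambda_i/\tilde\lambda_i)$.

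For the first part, let $p=(\pi_1,\dots,\pi_N)$. We have $\mathbb Er_i(z)=\pi_i(z)$ and, by (8), $\mathbb E\tilde\lambda_i(z)=\lambda_i^p(z)$. The function $(a,b)\mapsto a\log(b/a)$ is jointly concave. Therefore
$$
\mathbb E\log\frac{\tilde\lambda_i(z_i)}{r_i(z_i)}=\int_{B_i}\mathbb E\Big[r_i(z)\log\frac{\tilde\lambda_i(z)}{r_i(z)}\Big]dz\le\int_{B_i}\pi_i\log\frac{\lambda_i^p}{\pi_i}. \tag{9}
$$

For the second part, condition on $\mathbf z$. Abbreviate
$$
b=b_i(z_i),\qquad \lambda=\lambda_i(z_i;\mathbf z),\qquad g_j=g(z_i,z_j),\qquad U=\tilde\lambda_i(z_i)/\lambda .
$$
Then $\mathbb E[U\mid\mathbf z]=1$ and $\min(1,U)\ge b/\lambda$. For every $u>0$,
$$
u-1-\log u=\int_1^u\frac{v-1}{v}\,dv\le\frac{(u-1)^2}{2\min(1,u)} .
$$
Using Lemma 2 and $\lambda\ge b+g_j$, we obtain
$$
\mathbb E[-\log U\mid\mathbf z]\le\frac{\operatorname{Var}(\tilde\lambda_i(z_i)\mid\mathbf z)}{2b\lambda}\le(1+\log N_k)\sum_{j\in I_k\setminus\{i\}}\frac{g_j^2}{2b(b+g_j)}. \tag{10}
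$$

Each summand equals $\cosh(\log(1+g_j/b))-1$. Moving all events of $I_k\setminus\{i\}$ to time $k\Delta t$ makes the intensity at $z_i$ equal to $b$. Returning event $j$ alone to $z_j$ makes it $b+g_j$. Thus $\log(1+g_j/b)\le\varepsilon_{ij}$.

Summing (9) and (10) over $i$ and inserting the result into (7) proves (6). ∎

## Appendix B. Proof of Theorem 2

Divide each temporal bin into $Q$ equal intervals and each spatial box into $Q^q$ congruent boxes. Let $[z]$ be the center of the subcell containing $z$, and put
$$
Z_Q=\int W([z_1],\dots,[z_N])\,d\mathbf z .
$$
The integrand $W$ jumps when two events exchange order, so the quadrature error needs an argument.

**Lemma 3.** *For some $Q$ polynomial in $K$ and $1/\eta$, we have $|\log Z_Q-\log Z|\le\eta/2$.*

*Proof.* Suppose that $t_j'<t_i'$ implies $t_j<t_i$ for all $i,j$. Then every excitation term present in $\mathbf z'$ is also present in $\mathbf z$. By the Lipschitz bounds and $\mu\ge1/K$,
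$$
\log W(\mathbf z')\le\log W(\mathbf z)+\Gamma\max_i\|z_i-z_i'\|, \tag{11}
$$
where $\Gamma$ is polynomial in $K$.

Rounding satisfies this implication and moves each point by at most $\delta=2K/Q$. Hence $Z_Q\le e^{\Gamma\delta}Z$.

Let $\Omega$ be the set of configurations in which any two times in the same temporal bin differ by more than $\Delta t/Q$. On $\Omega$, rounding preserves the strict order. Hence $Z_Q\ge e^{-\Gamma\delta}\int_\Omega W$.

The time vectors with a given strict order form a convex set. This set contains a point $\mathbf t^0$ whose gaps within each bin are at least $\Delta t/(N+1)$. Take $Q$ large enough that $\theta=2(N+1)/Q<1$. The map
$$
\mathbf t\mapsto(1-\theta)\mathbf t+\theta\mathbf t^0
$$
preserves the order, has Jacobian $(1-\theta)^N$, and sends every configuration with this order into $\Omega$. Applying (11) and summing over orders gives
$$
\int_\Omega W\ge(1-\theta)^Ne^{-\Gamma\theta\Delta t}Z .
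$$
The three estimates prove the lemma. ∎

*Proof of Theorem 2.* The quantity $Z_Q$ is the integral in (1) with Lebesgue measure replaced by a measure on the grid. The proofs of Lemma 1 and Theorem 1 apply unchanged to this reference measure. Writing $\Phi_Q$ for the corresponding functional, we obtain
$$
-\sigma_Q^2/8\le\log Z_Q-\sup\Phi_Q\le\omega .
$$
Here $\sigma_Q^2\le\sigma^2$ is computed from (2), with all suprema and infima restricted to the grid.

It remains to maximize the concave function $\Phi_Q$ over a product of simplices. We use the following result [20, Theorem 3.1]. If $F$ and $Lh-F$ are convex, then $m$ steps of the Bregman gradient scheme with parameter $L$ give
$$
F(p^{(m)})-F(p)\le L\,D_h(p,p^{(0)})/m
$$
for every $p$, where $D_h$ is the Bregman divergence of $h$.

Take $F=-\Phi_Q$ and $h(p)=\sum_i\int p_i\log p_i$. The hypothesis is (3), and the scheme is Algorithm 1. If each cell has at most $R$ grid points, the error after $m$ steps is at most $LN\log R/m$. Since $\|E\|\le K^4$, polynomially many steps suffice. In the bit model, the same finite concave program can be solved to any prescribed accuracy in polynomial time by the ellipsoid method [21].

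Let $\hat\ell$ approximate $c_0+\sup\Phi_Q$ within $\eta/2$. Lemma 3 gives the first assertion. If $\omega=0$, return $\hat\ell-\sigma_Q^2/16$. ∎

## Appendix C. Proofs of the hardness results

Both reductions use the same embedding. Let $P$ be a nonnegative $D\times D$ matrix whose row and column sums are at most one. Let $A$ be the union of the $2D$ intervals $[2r,2r+1]$, $r=1,\dots,2D$, which we call *sites*. Let $f$ be constant on each product of sites, with values
$$
\begin{pmatrix}P&I-\operatorname{diag}(P\mathbf 1)\\ I-\operatorname{diag}(P^T\mathbf 1)&P^T\end{pmatrix}.
$$
This kernel is Lipschitz on $A\times A$ and integrates to one in each argument. Each of the last $D$ sites is a spatial bin with no events, so only $P$ enters the intensities in (1). We also have $0\le G\le T$.

### C.1 Proof of Theorem 3

A Label Cover instance consists of a bipartite graph with edge set $\mathcal E$ and a map $\rho_e:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge. A labeling $a$ of the vertices satisfies $e=(u,v)$ if $\rho_e(a_u)=a_v$. By the PCP theorem and parallel repetition [22, 23], for every $\tau>0$ there is an $R$ for which it is NP-hard to distinguish the following two cases:

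- some labeling satisfies all edges;
- every labeling satisfies at most a fraction $\tau$ of the edges.

We may assume that there are no isolated vertices. The number $h$ of vertices is then at most $2|\mathcal E|$. The sign patterns below play the role of the set systems in [24].

**Parameters.** Put $\gamma=-\frac14\log(1-\kappa^2)$. Since $\gamma/\log^2(1-\kappa)\to1/4$ as $\kappa\to0$, and $4c<1/4$, we can choose small rationals $\kappa\in(0,1/2]$ and then $\tau\in(0,1)$ such that
$$
(1-\tau)\gamma-9\tau>4c\bar\varepsilon^2+\tau,\qquad \bar\varepsilon:=-\log(1-\kappa)+2\tau . \tag{12}
$$
The number $\bar\varepsilon$ can be made as small as desired. Take the $R$ corresponding to $\tau$, and put $M=\lceil1/\tau\rceil$.

**Construction.** For each vertex $v$, create sites $(v,1),\dots,(v,R)$. Together they form one spatial bin, which contains one event.

For each edge $e$ and each $\xi\in\{-1,1\}^R$, create a site $(e,\xi)$. It forms its own spatial bin and contains $M$ events. There are $N'=2^RM|\mathcal E|$ of these edge events, and
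$$
N=h+N'\le2N',\qquad h\log R\le\tau N',\qquad 2\le\tau N'.
$$

Let $D$ be the number of sites created, and put $\beta=1/(2D)$. For $e=(u,v)$, set
$$
P_{(e,\xi),(u,a)}=\beta\big(1+\kappa\xi_{\rho_e(a)}\big),\qquad P_{(e,\xi),(v,a)}=\beta\big(1-\kappa\xi_a\big).
$$
All other entries are zero. Take $\mu=\alpha\beta\tau$, $n=N$ and $\Delta t=\tau/N$. Put one event in each temporal bin, with the vertex events first. The resulting instance has polynomial size.

**Likelihood.** The hidden sites of the vertex events define a labeling $a$. Each vertex event has intensity $\mu$. Since $T=\tau$ and $\kappa\le1/2$, an event at $(e,\xi)$ has intensity within a factor $e^{\pm\tau}$ of
$$
2\alpha\beta\Big(1+\kappa\,\frac{\xi_{\rho_e(a_u)}-\xi_{a_v}}2\Big). \tag{13}
$$
It is influenced only by the events of $u$ and $v$, each with influence at most $\bar\varepsilon$. Thus $\sigma^2\le2N'\bar\varepsilon^2$.

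If $e$ is satisfied, the bracket in (13) equals one for every $\xi$. Otherwise it equals $1+\kappa$ for a quarter of the vectors $\xi$, $1-\kappa$ for another quarter, and one for the rest. The product of the brackets over all edge events is therefore $e^{-\gamma N'\nu(a)}$, where $\nu(a)$ is the fraction of unsatisfied edges.

Put $C=\log\big(\mu^h(2\alpha\beta)^{N'}(\Delta t)^N\big)$. Including the factors $e^{-G}$ and integrating gives
$$
\Big|\log Z-C-\log\sum_ae^{-\gamma N'\nu(a)}\Big|\le2\tau N\le4\tau N'.
$$

In the first case of Label Cover,
$$
\log Z\ge C-4\tau N'.
$$
In the second case, since there are $R^h$ labelings,
$$
\log Z\le C+5\tau N'-(1-\tau)\gamma N'.
$$
By (12), these two thresholds differ by more than $2(2cN'\bar\varepsilon^2+1)$, which is at least $2(c\sigma^2+1)$. The numbers $C$ and $c_0$ are explicit. An approximation of $\ell^{(\mathrm{hw})}$ within $c\sigma^2+1$ therefore distinguishes the two cases. ∎

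### C.2 Proof of Theorem 4

There is a constant $\delta>0$ such that it is NP-hard to compute the minimum vertex cover size $\mathrm{vc}$ of a cubic graph on $h$ vertices within $\delta h$ [25, 26]. Let $\mathcal E$ be the edge set, so that $|\mathcal E|=3h/2$. Let $M\ge12$ be an integer to be fixed below.

**Construction.** Create a site with one event for each vertex $v$ and for each edge $e$. For each edge, create a further site $e'$ with $M$ events. Every site is its own spatial bin, and $n=1$. Set
$$
P_{e,v}=\tfrac13\ \ (v\in e),\qquad P_{e',e}=\tfrac13,\qquad \mu=\frac{\alpha}{3M},
$$
with all other entries of $P$ equal to zero. Then $N\le4Mh$.

Write $t=s\Delta t$, and put $\varphi(s)=e^{-s\Delta t}\mathbf 1_{s>0}$ and $\zeta(s)=e^{-G(s\Delta t)}$. On $(0,1]$, both functions take values in $[e^{-1/2},1]$.

**Integrating out the events at $e'$.** If the event at $e$ has rescaled time $s$, each event at $e'$ contributes a constant times
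$$
\psi(s)=\int_0^1\big(M^{-1}+\varphi(u-s)\big)\zeta(u)\,du .
$$
We have $e^{-1}\le\psi(0)\le2$ and
$$
\psi'(s)=-\zeta(s)+\Delta t\int_s^1\varphi(u-s)\zeta(u)\,du\in[-1,-1/10].
$$
Hence $\bar\psi=\psi/\psi(0)$ satisfies $1-3s\le\bar\psi(s)\le e^{-s/20}$.

**Integrating out the events at $e$.** We obtain $\log Z=C+\log\mathcal I$, where
$$
C=N\log(\alpha\Delta t/3)-(h+|\mathcal E|)\log M+M|\mathcal E|\log\psi(0)
$$
and
$$
\mathcal I=\int_{[0,1]^h}\prod_v\zeta(s_v)\prod_{\{u,v\}\in\mathcal E}\big(H_0+H(s_u)+H(s_v)\big)\,d\mathbf s .
$$
Here
$$
H_0=\int_0^1\zeta(s)\bar\psi(s)^M\,ds,\qquad H(r)=M\int_0^1\varphi(s-r)\zeta(s)\bar\psi(s)^M\,ds .
$$
The upper bound on $\bar\psi$ gives $H_0\le20/M$ and $H(r)\le20e^{-Mr/20}$. For $r\le1/M$, restricting the integral to $[1/M,2/M]$ gives
$$
H(r)\ge e^{-1}(1-6/M)^M\ge e^{-1}2^{-12}=:c_1 .
$$

**Comparison with vertex covers.** Restrict the times of the vertices in a minimum cover to $[0,1/M]$. This gives
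$$
\mathcal I\ge e^{-h/2}c_1^{|\mathcal E|}M^{-\mathrm{vc}} .
$$

For an upper bound, expand the product over edges into $3^{|\mathcal E|}$ terms. Consider a term in which $m_1$ distinct vertices appear as arguments of $H$ and $m_2$ edges contribute $H_0$. Adding one endpoint of each of these $m_2$ edges to the $m_1$ vertices produces a cover, so $m_1+m_2\ge\mathrm{vc}$. The integral of the term is at most $20^{|\mathcal E|+h}M^{-m_1-m_2}$.

The two bounds give
$$
|\log\mathcal I+\mathrm{vc}\cdot\log M|\le C_1h
$$
for an absolute constant $C_1$.

Fix $M$ with $(C_1+2)/\log M\le\delta$, and put $c=1/(4M)$, so that $cN\le h$. The number $c_0+C$ can be computed within $h$ in polynomial time. An approximation of $\ell^{(\mathrm{hw})}$ within $cN$ then determines $\mathrm{vc}$ within $\delta h$, which proves the theorem.

Finally, each event in these instances has at most two nonzero influences, each at most $\log(1+M)$. This justifies the estimate stated after Theorem 4. ∎
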